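\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,float}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cr}{\mathcal{C}^{\mathrm{rand}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The cost of unknown weights in smooth convex multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Pareto minimizer of a convex multi-objective problem minimizes a weighted sum of the objectives, but an algorithm is not told the weights. We determine what this costs. Consider $m$ convex functions with $L$-Lipschitz gradients, without constraints and in arbitrary dimension, and a starting point within distance $R$ of the Pareto set. Let $E=LR/\eps$. If the weights of a nearest Pareto minimizer are given, or if $m=1$, an $\eps$-stationary point can be found with $\mathcal{O}(E^{1/2})$ exact evaluations of the functions and their gradients.

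We prove that, without the weights, the optimal worst-case number of evaluations for deterministic algorithms is $\Theta(E^{6/7})$ for two objectives and $\Theta(E)$ for three or more, with constants independent of $m$. The classical multi-gradient method with stepsize $1/L$ needs $\Theta(E^2)$. The optimal method for two objectives, which uses the value of $R$, pools lower bounds obtained from many different weighted sums.

The lower bounds extend to randomized algorithms, unchanged for two objectives and with the loss of a factor $\sqrt{\log E}$ for three or more. We also show that, with two objectives, $L$ and $R$ alone give no dimension-independent rate at all for the Pareto gap in function values of the returned point.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multi-objective optimization (MOO) deals with decisions that are judged by several criteria at once, such as the losses of one predictor on several groups of data. When the criteria conflict there is a whole set of solutions, each expressing a different compromise. Descent methods for MOO do not ask the user to choose a compromise beforehand. They stop at whichever solution they reach, and one hopes that they stop soon when some solution is close by.

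We consider the problem
\begin{equation}\label{moo}
\min_{x\in\R^n}\; F(x)=(f_1(x),\ldots,f_m(x))^\top,
\end{equation}
where the $f_i$ are convex and smooth. A point is a (weak) Pareto minimizer if no other point has smaller values of all the objectives. Let $\Delta^m$ be the unit simplex, and define
\[
S(x,\lambda)=\sum_{i=1}^m\lambda_if_i(x),\qquad
s(x)=\min_{\lambda\in\Delta^m}\|\nabla_xS(x,\lambda)\|,
\]
where the norm is Euclidean. The number $s(x)$ is the length of the multi-gradient~\cite{FS}, and $x$ is called $\eps$-stationary if $s(x)\le\eps$. By convexity, $x$ is a Pareto minimizer if and only if $s(x)=0$, that is, if and only if it minimizes $S(\cdot,\lambda)$ for some weights $\lambda\in\Delta^m$~\cite{Mie}.

Liu and Vicente~\cite{LV} set out to show that a Pareto minimizer can be approached at the rates known for one objective. They found the main obstacle to be that the weights of the targeted point are not known in advance. Their bounds involve the diameter of the feasible region, and they either compare against weights that change along the run or assume that the limiting weights are well approximated. This leaves open whether the obstacle comes from their analysis, from their method, or from the problem. We therefore ask: \emph{if a Pareto minimizer lies within distance $R$ of the starting point, can an algorithm do as well as if it had been given the weights of that minimizer?}

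\subsection{Worst-case complexity of first-order methods}

\subsubsection{Single objective}

Let $m=1$, let the gradient be $L$-Lipschitz, and put $E=LR/\eps$. In high dimension, a deterministic algorithm needs $\Omega(E^{1/2})$ evaluations to make the gradient smaller than $\eps$~\cite{Nem,CDHS}. This order is attained by running an accelerated gradient method followed by the method OGM-G of Kim and Fessler~\cite{KF}, as observed in~\cite{NGGD}. Only the distance to the \emph{nearest} minimizer matters. In particular, problem~\eqref{moo} can be solved to $\eps$-stationarity with $\mathcal{O}(E^{1/2})$ evaluations once the weights of a nearest Pareto minimizer are known.

\subsubsection{Multiple objectives}

Rates for the multi-gradient method of~\cite{FS} were established in~\cite{FVV}. The descent argument used there gives the bound $\mathcal{O}(E^2)$ in our setting (see Section~\ref{sec:model}). Accelerated methods~\cite{TFY,SP,Hua} reduce a gap in function values at the rate $1/k^2$. Their constants, however, involve the distance needed to reach \emph{every} Pareto value below the initial one. Applying a single-objective method to a preselected weighted sum involves the distance to a minimizer of that sum. Neither distance can be bounded in terms of $R$. In the stochastic setting, the work that followed~\cite{LV} has dealt mainly with the bias of the stochastic multi-gradient~\cite{Fer,CFYC,Chen}.

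The closest work on lower bounds is that of Sampaio~\cite{Sam}, who transfers hard single-objective instances to the measure $s$. For convex problems and span methods this gives the single-objective order $E^{1/2}$. A larger bound is proved there for a restricted class of one-step methods, which excludes acceleration. To our knowledge, it has not been known whether the complexity in terms of $E$ grows with the number of objectives.

\subsection{Contributions of this paper}

Let $\C_m(E)$ be the optimal worst-case number of evaluations of $F$ and its Jacobian that a deterministic algorithm needs to find an $\eps$-stationary point. Let $\Cr_m(E)$ be the same number for randomized algorithms with success probability $2/3$. Precise definitions are given in Section~\ref{sec:model}.

\begin{theorem}[the cost of unknown weights]\label{th:main}
Consider unconstrained problems of arbitrary dimension with convex objectives, $L$-Lipschitz gradients, exact evaluations, and a Pareto minimizer within a known distance $R$ of the starting point. Let $E=LR/\eps$ tend to infinity.
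\begin{enumerate}
\item[(a)] For two objectives, $\C_2(E)=\Theta(E^{6/7})$ and $\Cr_2(E)=\Theta(E^{6/7})$.
\item[(b)] For every $m\ge3$, one has $E/8-1\le\C_m(E)\le\lceil 9E\rceil$ and $\Cr_m(E)=\Omega(E/\sqrt{\log E})$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Together with the known case $m=1$, this determines the deterministic complexity for every number of objectives:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $m=1$ (known) & $m=2$ & $m\ge3$\\
\midrule
evaluations needed for $s(x)\le\eps$ & $E^{1/2}$ & $E^{6/7}$ & $E$\\
best guarantee on $s(x)$ after $k$ evaluations & $LR/k^{2}$ & $LR/k^{7/6}$ & $LR/k$\\
\bottomrule
\end{tabular}
\end{center}

Unknown weights are thus a difficulty of the problem itself, and it is present without any noise. Since exact gradients are a special case of stochastic ones, the randomized lower bounds also apply to stochastic multi-gradient methods, whatever is done about their bias. On the other hand, the cost stops growing at three objectives, although the simplex of possible weights keeps growing.

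The main new ingredients are the lower bounds and the method for two objectives. The lower bounds hide the nearby Pareto minimizer among many compromises that look alike until each has been examined. The method rests on the observation that such look-alikes can be made useful. Each time an interval of weights survives a test, it leaves an affine lower bound, and $M$ of these can be made to average to one whose slope is smaller by a factor $\sqrt M$. The method then finishes at averaged weights, which need not be those of the nearby minimizer.

We also prove that $L$ and $R$ alone give no dimension-independent rate for the gap in function values (Theorem~\ref{th:gap}). Hence the constants in the accelerated rates quoted above cannot be replaced by the distance to the Pareto set, for any algorithm.

\subsection{Organization of this paper}

Section~\ref{sec:model} states the assumptions and introduces the step used by both of our methods. Section~\ref{sec:many} gives the method for any number of objectives, and Section~\ref{sec:two} the one for two objectives. The lower bounds are in Section~\ref{sec:lower}, with one lemma proved in Appendix~\ref{app}. Theorem~\ref{th:main} is the combination of Theorems~\ref{th:many}, \ref{th:two}, \ref{th:det}, and~\ref{th:rand}. Open questions are listed in Section~\ref{sec:conc}.

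\section{The oracle model and a shifted multi-gradient step}\label{sec:model}

The problem class is defined by two assumptions.

\begin{assumption}[convexity and smoothness]\label{ass:smooth}
Each $f_i:\R^n\to\R$ is convex and differentiable, and its gradient is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[a nearby Pareto minimizer]\label{ass:near}
There exist $x_*\in\R^n$ and $\lambda_*\in\Delta^m$ such that $\|x_*-x_0\|\le R$ and $\nabla_xS(x_*,\lambda_*)=0$.
\end{assumption}

An algorithm knows $n$, $x_0$, $L$, $R$, and $\eps$. It may query any point $x$, and it then receives $f_i(x)$ and $\nabla f_i(x)$ for all $i$. This counts as one evaluation. Its queries and its output are arbitrary measurable functions of the previous answers and, if it is randomized, of a random seed. We define $\C_m(E)$ as the least integer $k$ such that, in every dimension, some deterministic algorithm returns an $\eps$-stationary point after at most $k$ evaluations on every problem satisfying the two assumptions. For $\Cr_m(E)$ the algorithm may be randomized and must succeed with probability at least $2/3$ on every such problem. Clearly $\Cr_m(E)\le\C_m(E)$.

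Replacing $f_i(x)$ by $(f_i(x_0+Rx)-f_i(x_0))/(LR^2)$ shows that these numbers depend on $L$, $R$, and $\eps$ only through $E$. Until the end of Section~\ref{sec:two} we therefore take
\[
x_0=0,\qquad L=R=1,\qquad F(0)=0,\qquad \eps=1/E\le1 .
\]
Smoothness at $x_*$ gives $0=S(0,\lambda_*)\le S(x_*,\lambda_*)+1/2$. Hence
\begin{equation}\label{promise}
S(x,\lambda_*)\;\ge\;S(x_*,\lambda_*)\;\ge\;-\tfrac12\quad\text{for all }x,
\qquad\text{and}\qquad \|\nabla_xS(0,\lambda_*)\|\le1 .
\end{equation}
A multi-gradient step from $x$ with stepsize $1$ decreases every objective by at least $s(x)^2/2$. By~\eqref{promise}, that method meets an $\eps$-stationary point within $E^2$ steps.

Our methods use a step that also takes function values into account. It is Nesterov's gradient mapping for minimax problems~\cite[Section~2.3]{Nes}. Let $h_1,\ldots,h_r$ be convex with $1$-Lipschitz gradients, and let $H=\max_ih_i$. The \emph{step for $H$ at $x$} computes
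\begin{equation}\label{step}
\theta\in\argmax_{\theta\in\Delta^r}\;\sum_i\theta_ih_i(x)-\frac12\Big\|\sum_i\theta_i\nabla h_i(x)\Big\|^2,
\qquad g=\sum_i\theta_i\nabla h_i(x),\qquad y=x-g,
\end{equation}
together with the affine function $\mu(u)=\sum_i\theta_ih_i(x)+g^\top(u-x)$. It uses one evaluation, at $x$. Optimality of $\theta$ gives $h_i(x)-\nabla h_i(x)^\top g\le\mu(x)-\|g\|^2$ for every $i$. Convexity and smoothness then yield
\begin{equation}\label{stepineq}
\mu\;\le\;\sum_i\theta_ih_i\;\le\;H\quad\text{on }\R^n,
\qquad\text{and}\qquad \mu(x)\;\ge\;H(y)+\tfrac12\|g\|^2 .
\end{equation}

\section{An accelerated method for any number of objectives}\label{sec:many}

By~\eqref{promise}, the function $\max_if_i$ can decrease by at most $1/2$ from its initial value, although its minimizers may be far away or may not exist. We thus need a method whose guarantee depends on the initial gap only. The following one adapts the design of OGM-G~\cite{KF} and FISTA-G~\cite{LPR} to the step~\eqref{step}. Given a number of iterations $k$, define for $j=0,\ldots,k$, with $\rho=k-j+5$,
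\[
a_j=\frac{2}{\rho(\rho+1)(\rho+2)},\qquad
\beta_j=\frac{(\rho+1)(\rho+2)(\rho-3)}{2}.
\]

\begin{algorithm}[H]
\caption{Accelerated shifted multi-gradient method}\label{alg:many}
\begin{algorithmic}[1]
\State Given $H=\max_ih_i$, a point $y_0$, and $k\ge1$, set $w_0=0$.
\For{$j=1,\ldots,k$}
\State Set $x_j=y_{j-1}-\beta_jw_{j-1}$.
\State Take the step~\eqref{step} for $H$ at $x_j$, obtaining $g_j$ and $y_j$. Set $w_j=w_{j-1}+a_jg_j$.
\EndFor
\State Return $x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[upper bound for any number of objectives]\label{th:many}
Let $h_1,\ldots,h_r$ be convex with $1$-Lipschitz gradients, and let $H$ be bounded below. Then Algorithm~\ref{alg:many} satisfies
\begin{equation}\label{gaprate}
\|g_k\|\;\le\;\frac{12\sqrt{H(y_0)-\inf H}}{k}.
\end{equation}
Consequently $\C_m(E)\le\lceil9E\rceil$ for every $m$.
\end{theorem}

\begin{proof}
With $\rho=k-j+5$ as above, put
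\[
\omega_j=\frac1{\rho(\rho+1)},\qquad \gamma_j=\frac{\rho(\rho+1)(\rho+2)(\rho-5)}8 .
\]
Direct substitution gives $\gamma_k=0$ and, for $j\ge1$,
\begin{equation}\label{coef}
\omega_j-\omega_{j-1}=a_j,\quad
\gamma_{j-1}-\gamma_j=\beta_j,\quad
\omega_{j-1}\beta_j-1=2\gamma_ja_j,\quad
\omega_{j-1}-\tfrac12\omega_j=\gamma_ja_j^2+\tfrac34a_j .
\end{equation}
By~\eqref{stepineq}, every $u$ satisfies
\[
H(u)-H(y_j)\;\ge\;g_j^\top(u-y_j)-\tfrac12\|g_j\|^2 .
\]
Take $u=y_{j-1}$ with multiplier $\omega_{j-1}$ and $u=y_k$ with multiplier $a_j$, and add over $j=1,\ldots,k$. The left-hand sides telescope to $\omega_0(H(y_0)-H(y_k))$. Write $d_j=y_{j-1}-y_j=g_j+\beta_jw_{j-1}$. Since $y_k-y_j=-\sum_{i>j}d_i$, we obtain
\[
\omega_0\,(H(y_0)-H(y_k))\;\ge\;\sum_{j=1}^k\Big[(\omega_{j-1}g_j-w_{j-1})^\top d_j-\tfrac12\omega_j\|g_j\|^2\Big].
\]
By~\eqref{coef}, the $j$-th bracket equals $\gamma_j\|w_j\|^2-\gamma_{j-1}\|w_{j-1}\|^2+\frac34a_j\|g_j\|^2$. As $w_0=0$ and $\gamma_k=0$, the sum is at least $\frac34a_k\|g_k\|^2=\|g_k\|^2/140$. Since $\omega_0\le1/k^2$, this proves~\eqref{gaprate}.

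Finally take $h_i=f_i$ and $y_0=0$. Then $H(0)=0$ and $H\ge S(\cdot,\lambda_*)\ge-1/2$. The vector $g_k$ is a convex combination of the gradients at $x_k$, so $s(x_k)\le\|g_k\|\le9/k$.
\end{proof}

\section{A faster method for two objectives}\label{sec:two}

In this section $m=2$, and we write $S(x,\lambda)=(1-\lambda)f_1(x)+\lambda f_2(x)$ with a scalar $\lambda\in[0,1]$. By~\eqref{promise}, the set of $\lambda$ with $\|\nabla_xS(0,\lambda)\|\le1$ is a closed interval containing $\lambda_*$. It is known after one evaluation. We replace $f_1$ and $f_2$ by the weighted sums at its endpoints. Both assumptions are preserved, and an $\eps$-stationary point of the new pair is $\eps$-stationary for the old one. We may therefore assume that $\|\nabla f_i(0)\|\le1$ for $i=1,2$.

The method has three parameters,
\begin{equation}\label{params}
\delta=\eps^{6/7},\qquad \eta=\eps^{2/7},\qquad M=\lceil52\,\delta^2/\eps^2\rceil ,
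\end{equation}
so that $\eps\le\delta\le\eta\le1$.

\subsection{Partitioning the weights}

Consider the concave function
\[
\psi(\lambda)=\min_{\|x\|\le1}S(x,\lambda).
\]
On the unit ball one has $-1\le f_i\le3/2$, so $\psi$ is Lipschitz with constant $5/2$. What distinguishes $\lambda_*$ is that $\psi(\lambda_*)$ is also the minimum of $S(\cdot,\lambda_*)$ over all of $\R^n$.

For any given $\lambda$, the accelerated projected gradient method~\cite[Theorem~4.4]{BT}, started at $0$, has error at most $2/(k+1)^2$ on the unit ball after $k$ steps. With $\mathcal{O}(\delta^{-1/2})$ evaluations we thus obtain a point $x(\lambda)$ in the ball and the number
\[
\tilde\psi(\lambda)=S(x(\lambda),\lambda)-\delta\;\in\;[\psi(\lambda)-\delta,\;\psi(\lambda)] .
\]
For an interval $I=[\alpha,\beta]$, let $\ell_I$ be the affine function that agrees with $\tilde\psi$ at $\alpha$ and $\beta$. Given $\kappa\in[\delta,1]$, we call $I$ \emph{$\kappa$-flat} if $\tilde\psi-\ell_I\le2\kappa$ at the midpoint of $I$. The next lemma is a version, for inexact values, of a standard fact on chord approximation~\cite{Rote}.

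\begin{lemma}\label{lem:flat}
If $I$ is $\kappa$-flat, then $0\le\psi-\ell_I\le6\kappa$ on $I$. Only $\mathcal{O}(\kappa^{-1/2})$ dyadic subintervals of $[0,1]$ are not $\kappa$-flat.
\end{lemma}

\begin{proof}
The function $\psi-\ell_I$ is concave and nonnegative at the endpoints. It is therefore nonnegative on $I$, and its maximum is at most twice its value at the midpoint. If $I$ is $\kappa$-flat, that value is at most $2\kappa+\delta\le3\kappa$.

If $I$ is not $\kappa$-flat, then
\[
\kappa\;\le\;2\kappa-\delta\;<\;\psi\Big(\frac{\alpha+\beta}2\Big)-\frac{\psi(\alpha)+\psi(\beta)}2
\;\le\;\frac{\beta-\alpha}4\,\big(\psi'(\alpha+)-\psi'(\beta-)\big).
\]
The slope of $\psi$ drops by at most $5$ over $[0,1]$. Hence at most $\min\{2^j,\,5\cdot2^{-j}/(4\kappa)\}$ dyadic intervals of length $2^{-j}$ are not $\kappa$-flat. The sum of these bounds over $j\ge0$ is $\mathcal{O}(\kappa^{-1/2})$.
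\end{proof}

Starting from $[0,1]$, we bisect until every interval is $\eta$-flat. This gives $\mathcal{O}(\eta^{-1/2})$ \emph{coarse} intervals. We then bisect further until every interval is $\delta$-flat, which gives $\mathcal{O}(\delta^{-1/2})$ \emph{fine} intervals. The two partitions require $\mathcal{O}(\delta^{-1/2})$ values of $\tilde\psi$, and hence $\mathcal{O}(1/\delta)$ evaluations.

\subsection{Testing an interval of weights}

To a fine interval $I=[\alpha,\beta]$ we associate
\[
H_I(x)=\max\big\{S(x,\alpha)-\ell_I(\alpha),\;S(x,\beta)-\ell_I(\beta)\big\}
=\max_{\lambda\in I}\;\big(S(x,\lambda)-\ell_I(\lambda)\big).
\]
If $\lambda_*\in I$, then $H_I\ge\psi(\lambda_*)-\ell_I(\lambda_*)\ge0$ on all of $\R^n$. The test tries to contradict this by an accelerated run from a center $c$, which we are free to choose. Its analysis is the estimate sequence argument of~\cite{Nes}.

\begin{lemma}\label{lem:test}
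Given a fine interval $I$ and any $c\in\R^n$, one can compute with $\lceil3/\sqrt\delta\rceil$ evaluations a weight $\lambda\in I$ and an affine function $\mu$, with gradient $g$, such that
\begin{equation}\label{minorant}
\mu(x)\;\le\;S(x,\lambda)-\ell_I(\lambda)\quad\text{for all }x\in\R^n,
\end{equation}
and such that, whenever $\lambda_*\in I$,
\begin{equation}\label{test}
\mu(c)\;\ge\;\|g\|^2/\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\lceil3/\sqrt\delta\rceil$, $b_j=j/2$, and $B_j=b_1+\cdots+b_j$, with $B_0=0$. Then $b_j^2\le B_j$ and $B_k\ge2/\delta$. Start from $y_0=v_0=c$. For $j=1,\ldots,k$, take the step~\eqref{step} for $H_I$ at
\[
x_j=(B_{j-1}y_{j-1}+b_jv_{j-1})/B_j,
\]
obtaining $g_j$, $y_j$, and $\mu_j$, and set $v_j=v_{j-1}-b_jg_j$. Let $\mu=\sum_jb_j\mu_j/B_k$. By~\eqref{stepineq}, $\mu$ lies below a known convex combination of the two functions that define $H_I$. This is~\eqref{minorant}.

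Let $\Phi_j$ be the minimum of $\sum_{i\le j}b_i\mu_i(u)+\frac12\|u-c\|^2$, which is attained at $u=v_j$. We claim that $\Phi_j\ge B_jH_I(y_j)$. This holds for $j=0$. If it holds for $j-1$, then~\eqref{stepineq} gives
\begin{align*}
\Phi_j&=\Phi_{j-1}+b_j\mu_j(v_{j-1})-\tfrac12b_j^2\|g_j\|^2\\
&\ge B_{j-1}\mu_j(y_{j-1})+b_j\mu_j(v_{j-1})-\tfrac12B_j\|g_j\|^2
\;=\;B_j\big(\mu_j(x_j)-\tfrac12\|g_j\|^2\big)\;\ge\;B_jH_I(y_j).
\end{align*}
Finally, $\Phi_k=B_k\mu(c)-\frac12B_k^2\|g\|^2$. If $\lambda_*\in I$, then $H_I(y_k)\ge0$, and so $\mu(c)\ge\frac12B_k\|g\|^2\ge\|g\|^2/\delta$.
\end{proof}

\subsection{The method and its complexity}

An interval that fails~\eqref{test} can be discarded. An interval that passes need not contain $\lambda_*$, and many may pass. The method keeps the affine function from each passed test and moves the center against its slope. As in the perceptron argument~\cite{Nov}, this makes the sum of the slopes grow only like the square root of their number, even though they come from different weighted sums.

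\begin{algorithm}[H]
\caption{Pooled test method for two objectives}\label{alg:two}
\begin{algorithmic}[1]
\State Compute the coarse and fine partitions for the parameters~\eqref{params}.
\For{each coarse interval $J$}
\State Set $c=0$ and start an empty list.
\While{$J$ contains a fine interval $I$ that has not been discarded}
\State Apply Lemma~\ref{lem:test} to $I$ and $c$, obtaining $\lambda$, $\mu$, and $g$.
\State If~\eqref{test} fails, discard $I$. Otherwise append $(I,\lambda,\mu,g)$ to the list and set $c\leftarrow c-g/\delta$.
\State If the list has $M$ entries, leave both loops.
\EndWhile
\EndFor
\State Let $\bar\lambda$ and $\bar g$ be the averages of $\lambda$ and $g$ over the list, and let $Q(x)=S(x,\bar\lambda)-\bar g^\top x$.
\State Run Algorithm~\ref{alg:many} on the single function $Q$ from $x(\bar\lambda)$, with $k=\lceil90\sqrt\eta/\eps\rceil$. Return its output.
\end{algorithmic}
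\end{algorithm}

The same fine interval may be tested, and may enter the list, several times.

\begin{theorem}[upper bound for two objectives]\label{th:two}
Let $m=2$ and let Assumptions~\ref{ass:smooth} and~\ref{ass:near} hold. Algorithm~\ref{alg:two} returns an $\eps$-stationary point after $\mathcal{O}(E^{6/7})$ evaluations.
\end{theorem}

\begin{proof}
A fine interval containing $\lambda_*$ is never discarded. The list therefore reaches $M$ entries for some coarse interval $J$. Denote these entries by $(I_j,\lambda_j,\mu_j,g_j)$, $j=1,\ldots,M$, and the centers by $c_0=0$ and $c_j=c_{j-1}-g_j/\delta$.

We first bound $\bar g$. By~\eqref{test}, $g_j^\top c_{j-1}=\mu_j(c_{j-1})-\mu_j(0)\ge\|g_j\|^2/\delta-\mu_j(0)$. Hence
\begin{equation}\label{growth}
\|c_j\|^2-\|c_{j-1}\|^2\;=\;-\frac{2}{\delta}\,g_j^\top c_{j-1}+\frac{\|g_j\|^2}{\delta^2}
\;\le\;\frac{2\mu_j(0)}{\delta}-\frac{\|g_j\|^2}{\delta^2}.
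\end{equation}
Minimizing both sides of~\eqref{minorant} over the unit ball and using Lemma~\ref{lem:flat} gives $\mu_j(0)-\|g_j\|\le6\delta$. The right-hand side of~\eqref{growth} is thus at most $12+2\|g_j\|/\delta-\|g_j\|^2/\delta^2\le13$. It follows that $\|c_M\|^2\le13M$ and
\begin{equation}\label{gbar}
\|\bar g\|\;=\;\frac{\delta\|c_M\|}{M}\;\le\;\delta\sqrt{13/M}\;\le\;\frac\eps2 .
\end{equation}

Next we bound $Q$ from below. Summing~\eqref{growth} shows that $\sum_j\mu_j(0)\ge0$. We average~\eqref{minorant} over the list, using that $S$ is affine in $\lambda$, and apply Lemma~\ref{lem:flat} first to the $I_j$ and then to $J$. For every $x\in\R^n$ this gives
\[
Q(x)\;\ge\;\frac1M\sum_j\ell_{I_j}(\lambda_j)
\;\ge\;\frac1M\sum_j\psi(\lambda_j)-6\delta
\;\ge\;\ell_J(\bar\lambda)-6\delta
\;\ge\;\psi(\bar\lambda)-6\eta-6\delta .
\]
On the other hand, $Q(x(\bar\lambda))\le\psi(\bar\lambda)+\delta+\|\bar g\|$. The initial gap of $Q$ is therefore at most $14\eta$. By~\eqref{gaprate}, the output $x$ satisfies $\|\nabla Q(x)\|\le12\sqrt{14\eta}/k\le\eps/2$. With~\eqref{gbar} we conclude that $s(x)\le\|\nabla_xS(x,\bar\lambda)\|\le\eps$.

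It remains to count evaluations. There is at most one failed test per fine interval, and there are at most $M$ passed tests per coarse interval. The total is
\[
\mathcal{O}\Big(\frac1\delta+\frac{M}{\sqrt\eta\,\sqrt\delta}+\frac{\sqrt\eta}{\eps}\Big),
\]
where the first term covers the partitions, the failed tests, and $x(\bar\lambda)$. By~\eqref{params}, each of the three terms is $\mathcal{O}(\eps^{-6/7})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $x_0=0$, $L=1$, and $R$ is an absolute constant. We count the output of an algorithm as one more query, so that $T$ queries correspond to $T-1$ evaluations. Repeating an objective changes neither $s$ nor the Pareto set, so it suffices to treat $m=2$ and $m=3$.

As in~\cite{GN}, the hard functions are smoothed maxima. The Moreau envelope~\cite{Mor} of a closed proper convex function $\Gamma$ is
\[
G(x)=\min_w\;\Gamma(w)+\tfrac12\|w-x\|^2 .
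\]
It is convex, and its gradient is $1$-Lipschitz. The minimizer $w$ is the \emph{proximal point} of $x$, and $\nabla G(x)=x-w\in\partial\Gamma(w)$. Conversely, $g\in\partial\Gamma(w)$ implies $\nabla G(w+g)=g$.

We split the variables as $x=(t,z)$ and $w=(\tau,\zeta)$, with $t,\tau\in\R^{m-1}$, and define
\begin{equation}\label{hard}
f_i(t,z)=G(t,z)-q_i^\top t,\qquad i=1,\ldots,m,
\end{equation}
where $q_1,\ldots,q_m$ are the vertices of a fixed simplex containing $[-1,1]^{m-1}$ in its interior. Assumption~\ref{ass:smooth} holds. We will use three observations.
\begin{enumerate}
\item[(O1)] $s(x)\ge\|\nabla_zG(x)\|$ for every $x$.
\item[(O2)] If $p\in[-1,1]^{m-1}$ and $(p,0)\in\partial\Gamma(p,\zeta)$, then $\nabla G(2p,\zeta)=(p,0)$. The point $(2p,\zeta)$ therefore minimizes a weighted sum of the $f_i$ with positive weights.
\item[(O3)] If $\Gamma'\ge\Gamma$ is closed and convex and agrees with $\Gamma$ at the proximal point of $x$, then the two envelopes have the same value and gradient at $x$.
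\end{enumerate}

As a first example, let $m=2$ and $\Gamma(\tau,\zeta)=\max\{\tau^2/2+2\eps\zeta,\;\tau/2-1/8\}$. By (O2) with $p=1/2$, the point $(1,0)$ is a Pareto minimizer. Yet the multi-gradient at $(0,z)$ equals $(0,2\eps)$ as long as $2\eps(z-2\eps)>-1/8$. The multi-gradient method with stepsize $1$ thus takes $\Omega(\eps^{-2})$ steps from the origin, and its $\mathcal{O}(E^2)$ bound is sharp.

\subsection{Three or more objectives and deterministic algorithms}

We keep a planar set of compromises $p$, any of which can still be made into a nearby Pareto minimizer. Each query removes from this set only a thin annulus, whose area does not depend on its radius.

\begin{theorem}[deterministic lower bound]\label{th:det}
For every $m\ge3$, one has $\C_m(E)\ge E/8-1$.
\end{theorem}

\begin{proof}
Let $m=3$ and consider a deterministic algorithm making $T$ queries, with $z\in\R^{2T}$. Put $a=1/\sqrt{8T}$ and $\Omega_1=[0,1]^2$. When the query $x_k=(t_k,z_k)$ arrives, choose a unit vector $v_k$ orthogonal to $z_1,\ldots,z_k$ and to $v_1,\ldots,v_{k-1}$. Define
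\[
V_k(\tau)=\max_{p\in\Omega_k}\big(p^\top\tau-\tfrac12\|p\|^2\big),\qquad
\Gamma_k(\tau,\zeta)=\max_{j\le k}\big(V_j(\tau)+a\,v_j^\top\zeta\big),
\]
and answer according to~\eqref{hard} with the envelope of $\Gamma_k$. Let $(\tau_k,\zeta_k)$ be the proximal point of $x_k$. For some $\theta\in\Delta^k$,
\begin{equation}\label{detgrad}
z_k-\zeta_k=a\sum_{j\le k}\theta_jv_j,\qquad\text{so that}\qquad \|z_k-\zeta_k\|\ge a/\sqrt T .
\end{equation}
In particular $v_k^\top\zeta_k\ge-a$, and hence $\Gamma_k(\tau_k,\zeta_k)\ge V_k(\tau_k)-a^2$. Set
\[
\Omega_{k+1}=\big\{p\in\Omega_k:\;p^\top\tau_k-\tfrac12\|p\|^2\le V_k(\tau_k)-a^2\big\}.
\]
The removed points satisfy $r\le\frac12\|p-\tau_k\|^2<r+a^2$, where $r=\frac12\|\tau_k\|^2-V_k(\tau_k)$. They lie in an annulus of area $2\pi a^2$. As $2\pi a^2T<1$, the compact sets $\Omega_1\supseteq\cdots\supseteq\Omega_{T+1}$ are all nonempty.

Choose $p_*\in\Omega_{T+1}$, and let the final problem be given by
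\[
\Gamma(\tau,\zeta)=\max\big\{\Gamma_T(\tau,\zeta),\;p_*^\top\tau-\tfrac12\|p_*\|^2\big\}.
\]
For $j>k$ we have $v_j^\top\zeta_k=0$. Every term of $\Gamma$ that is absent from $\Gamma_k$ is thus at most $V_k(\tau_k)-a^2$ at $(\tau_k,\zeta_k)$. By (O3), all the answers were correct for the final problem.

At $(p_*,0)$ all the terms of $\Gamma$ equal $\frac12\|p_*\|^2$, so $(p_*,0)\in\partial\Gamma(p_*,0)$. By (O2), Assumption~\ref{ass:near} holds with $R=\sqrt8$. By (O1) and~\eqref{detgrad}, every query satisfies $s(x_k)\ge a/\sqrt T=LR/(8T)$. The algorithm can therefore succeed only if $T\ge E/8$.
\end{proof}

\subsection{Two objectives, and randomized algorithms}\label{sec:rand}

With two objectives the compromises form only a line, so each of them must be made expensive to examine. We cover each by a column of functions that can only be discovered one at a time. To handle randomized algorithms, we choose the directions of these functions at random, as in~\cite{WS}.

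A \emph{column} $c$ consists of a convex function $V_c:\R^{m-1}\to\R$, a slope $a_c\in(0,1]$, and a length $N_c\ge1$. Its \emph{depth} is $\delta_c=3(N_c+1)a_c^2$, and its \emph{pieces} are the convex functions
\[
\pi_{c,l}(\tau,\zeta)=V_c(\tau)-3la_c^2+\varphi_c(v_{c,l}^\top\zeta),\qquad l=1,\ldots,N_c,
\]
where $\varphi_c(r)=a_cr+\max\{r-a_c,0\}$. We take finitely many columns, with $P$ pieces in total. The vectors $v_{c,l}$ form a uniformly random orthonormal system in $\R^d$. Given $B\ge1$, let $\Gamma^0(\tau,\zeta)$ be the maximum of all the pieces if $\|\zeta\|\le B$, and $+\infty$ otherwise.

Run a deterministic algorithm for $T$ queries on the problem~\eqref{hard} built from $\Gamma^0$. Let $w_k=(\tau_k,\zeta_k)$ be the proximal point of the query $x_k$, and call $\Lambda_k=\Gamma^0(w_k)$ its \emph{level}. A piece is \emph{active} at query $k$ if its value at $w_k$ is $\Lambda_k$. It is \emph{hidden} at query $k$ if it was not active at any earlier query.

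\begin{lemma}\label{lem:columns}
Suppose that $d$ exceeds a fixed polynomial in $T$, $P$, $B$, and $1/\min_ca_c$. With probability at least $0.99$, the following hold at every query $k\le T$.
\begin{enumerate}
\item[(a)] If column $c$ has a hidden piece, then $\Lambda_k>V_c(\tau_k)-\delta_c$.
\item[(b)] At most one hidden piece of column $c$ is active, and none is active unless $V_c(\tau_k)\ge\Lambda_k$.
\item[(c)] With $D_k=\max\{0,\;\max_cV_c(\tau_k)-\Lambda_k\}$,
\[
s(x_k)\;\ge\;\Big(P+\sum_{c:\;V_c(\tau_k)\ge\Lambda_k}\frac{N_c}{a_c^2}\Big)^{-1/2}-\frac{D_k}{B}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Part~(c) shows that a small gradient requires the mixing of many columns. The construction below includes one long column that keeps the level high. For $m=2$ this restricts the mixing to neighboring compromises, which play the role of a coarse interval in Algorithm~\ref{alg:two}.

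\begin{theorem}[randomized lower bounds]\label{th:rand}
As $E\to\infty$, one has $\Cr_2(E)=\Omega(E^{6/7})$, and $\Cr_m(E)=\Omega(E/\sqrt{\log E})$ for every $m\ge3$.
\end{theorem}

\begin{proof}
Let $m\in\{2,3\}$ and let $T$ be large. We exhibit a distribution of problems on which every deterministic algorithm fails with probability greater than $1/3$. Averaging over the seed then gives, for every randomized algorithm, one problem on which it fails with probability greater than $1/3$.

\emph{The columns.} We use points $p_1,\ldots,p_K\in[0,1]^{m-1}$ and columns $c=1,\ldots,K$ with a common slope $a$, length $N$, and depth $\delta=3(N+1)a^2$, given by
\[
V_c(\tau)=p_c^\top\tau-\tfrac12\|p_c\|^2=\tfrac12\|\tau\|^2-\tfrac12\|\tau-p_c\|^2 .
\]
A further column $0$ has $V_0(\tau)=\frac12\|\tau\|^2-\delta$, slope $a_0$, and length $T$. We take $B=T^2$. Call a set of the form $\{p:\,r\le\frac12\|p-\tau\|^2\le r+\delta\}$ a \emph{shell}. We choose the parameters so that, for some integer $b$,
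\begin{equation}\label{design}
\text{every shell contains at most $b$ of the $p_c$},\qquad K=\frac{4bT}{N},\qquad \frac\delta a\sqrt{bN}\le1 .
\end{equation}

For $m=2$, let $T=N^2$ be a square and take
\[
K=8N,\qquad p_c=c/K,\qquad a=N^{-3/2}/30,\qquad a_0=T^{-2/3},\qquad b=2 .
\]
A shell is a union of two intervals, each of length at most $\sqrt{2\delta}\le1/(\sqrt{75}\,N)<1/K$. Moreover $(\delta/a)\sqrt{2N}\le6\sqrt2/30$. Thus~\eqref{design} holds.

For $m=3$, take
\[
N=1,\qquad a=a_0=1/\sqrt{700\,T},\qquad b=\lceil C\log T\rceil,\qquad K=4bT .
\]
A shell is now an annulus or a disc of area at most $2\pi\delta$, and these sets form a class of finite VC dimension. We use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem~5.1]{BBL}. For $K$ independent uniform points of $[0,1]^2$, it shows that with positive probability every set $A$ of the class contains at most $2K\,\mathrm{area}(A)+C_1\log K$ of them, where $C_1$ is absolute. Fix such points. We have $4\pi K\delta\le b/2$, and $C_1\log K\le b/2$ if $C$ is a large enough absolute constant. Finally $(\delta/a)\sqrt b=6a\sqrt b\le1$ for large $T$. Thus~\eqref{design} holds again.

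\emph{The nearby Pareto minimizer.} Draw $c_*$ uniformly from $\{1,\ldots,K\}$, independently of the directions, and write $p_*=p_{c_*}$. The hard problem is~\eqref{hard} with
\[
\Gamma(\tau,\zeta)=\max\{\Gamma^0(\tau,\zeta),\;V_{c_*}(\tau)-\delta\}.
\]
We call the second term the \emph{floor}. Let $\mathcal{J}$ be the set of columns $c\ge1$ with $\frac12\|p_c-p_*\|^2\le\delta$, and put
\[
\zeta_*=-\frac\delta a\sum_{c\in\mathcal{J}}\sum_{l=1}^Nv_{c,l}.
\]
By~\eqref{design}, $|\mathcal{J}|\le b$ and $\|\zeta_*\|\le1$. At $(p_*,\zeta_*)$ the floor equals $\frac12\|p_*\|^2-\delta$, and no piece is larger. Indeed, the term $\varphi_c$ equals $-\delta$ for $c\in\mathcal{J}$. For the other columns, including column $0$, it vanishes and $V_c(p_*)\le\frac12\|p_*\|^2-\delta$. Hence $(p_*,0)\in\partial\Gamma(p_*,\zeta_*)$. By (O2), Assumption~\ref{ass:near} holds with $R=4$.

\emph{The floor is not found.} Consider the run on $\Gamma^0$, which does not depend on $c_*$, and assume the conclusions of Lemma~\ref{lem:columns}. If a hidden piece of a column $c\ge1$ is active at query $k$, then (a) and (b) give $\Lambda_k\le V_c(\tau_k)<\Lambda_k+\delta$. All such $p_c$ lie in one shell. Each query therefore activates at most $b$ hidden pieces of these columns, and at most $bT/N=K/4$ of these columns ever run out of hidden pieces. If $c_*$ is not one of them, then by~(a) the floor is below $\Lambda_k$ at every $w_k$. By (O3), the run on $\Gamma$ then has the same queries and answers as the run on $\Gamma^0$. All of this happens with probability at least $0.99\cdot3/4>1/3$.

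\emph{The multi-gradients are large.} By~(b), column $0$ has a hidden piece at every query. By~(a),
\begin{equation}\label{level}
\Lambda_k>\tfrac12\|\tau_k\|^2-\delta-\delta_0 .
\end{equation}
In both cases $D_k\le\delta+\delta_0\le7$, so the last term in~(c) is at most $7/T^2$.

For $m=2$ we have $\delta+\delta_0\le7T^{-1/3}$. By~\eqref{level}, a column $c\ge1$ with $V_c(\tau_k)\ge\Lambda_k$ satisfies $|p_c-\tau_k|\le4T^{-1/6}$. There are $\mathcal{O}(KT^{-1/6})=\mathcal{O}(T^{1/3})$ such columns, and each has $N/a^2=900\,T^2$. Column $0$ has $N_0/a_0^2=T^{7/3}$, and $P=9T$. Part~(c) gives
\[
s(x_k)=\Omega(T^{-7/6})\qquad\text{for all }k\le T .
\]
For $m=3$, the expression in parentheses in~(c) is at most $(K+T)(1+700\,T)=\mathcal{O}(T^2\log T)$. Hence
\[
s(x_k)=\Omega\big(1/(T\sqrt{\log T})\big)\qquad\text{for all }k\le T .
\]
Here $\eps=4/E$. The algorithm thus fails when $T$ is a small enough constant multiple of $E^{6/7}$ (rounded to a square) in the first case, and of $E/\sqrt{\log E}$ in the second.
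\end{proof}

In these problems the dimension is polynomial in $E$. Column $0$ and the constraint $\|\zeta\|\le B$ make every objective coercive, so the Pareto set is compact. The difficulty is therefore not caused by objectives that are unbounded below.

\subsection{The gap in function values}

Accelerated methods for MOO are usually analyzed through the gap
\[
u(x)=\sup_{y\in\R^n}\;\min_i\;\big(f_i(x)-f_i(y)\big),
\]
which vanishes exactly at the Pareto minimizers~\cite{TFY}. By~\eqref{promise}, $u(x_0)\le LR^2/2$. For $m=1$, this can be reduced to $\mathcal{O}(LR^2/k^2)$ with $k$ evaluations. For $m=2$, no number of evaluations improves the initial guarantee by more than a constant factor.

\begin{theorem}[no rate in function values]\label{th:gap}
Let $m=2$. For every $k$ there is a dimension in which the following holds. For every randomized algorithm that makes $k$ evaluations and returns one point $x$, some problem satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:near} has $u(x)\ge LR^2/27$ with probability greater than $1/3$.
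\end{theorem}

\begin{proof}
As before, it suffices to consider a deterministic algorithm on a random problem. Let $T=k+1$. Use a single column, with $V_0(\tau)=\tau^2/2$, length $T$, and slope $a_0=T^{-3/2}/10$, so that $\delta_0\le0.06$. Let $B=\sqrt T/a_0$ and $v=\sum_lv_{0,l}$. Draw $p\in\{-1,1\}$ uniformly and independently of the directions, and set
\[
\Gamma(\tau,\zeta)=\max\{\Gamma^0(\tau,\zeta),\;p\tau-\tfrac12-\delta_0\}.
\]
The floor attains this maximum at $(p,-\delta_0v/a_0)$, and $\|\delta_0v/a_0\|\le1$. By (O2), Assumption~\ref{ass:near} holds with $R=3$.

Assume the conclusions of Lemma~\ref{lem:columns} for the run on $\Gamma^0$. The column always has a hidden piece, so at every query $j$ the level exceeds $\tau_j^2/2-\delta_0$, which is at least the floor. By (O3), the run on $\Gamma$ is the same for both signs. Its output $x=(t,z)$ satisfies
\[
G(t,z)\;\ge\;\min_\tau\;\big(\tfrac12\tau^2+\tfrac12(\tau-t)^2\big)-\delta_0\;=\;t^2/4-\delta_0 .
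\]
With probability at least $1/2$ we have $pt\le0$. In that case the point $z'=-v/a_0$, of norm $B$, satisfies
\[
G(t,z')\;\le\;\Gamma(t/2,z')+t^2/8\;\le\;\max\{t^2/8-1,\;-1/2\}+t^2/8\;\le\;t^2/4-1/2 .
\]
Moving from $(t,z)$ to $(t,z')$ decreases both objectives by at least $1/2-\delta_0>1/3=LR^2/27$. The overall probability is at least $0.99/2$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For smooth convex unconstrained problems in high dimension, being close to the Pareto set is worth less than being close to the minimizers of a known function. The optimal deterministic rate for stationarity is $LR/k^2$ with one objective, $LR/k^{7/6}$ with two, and $LR/k$ with three or more. For function values, two objectives already leave no rate in terms of $L$ and $R$. The difficulty with unknown weights noted in~\cite{LV} thus cannot be removed by a better analysis or a better first-order method, although the multi-gradient method can be improved quadratically.

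Several questions remain. For randomized algorithms and $m\ge3$, our bounds differ by a factor $\sqrt{\log E}$. Algorithm~\ref{alg:two} uses the value of $R$, and we do not know whether this is necessary. Our upper bounds require exact values and gradients, and it would be of interest to know how the exponent $6/7$ interacts with sampling noise. Finally, the hard problems are not quadratic, and they leave open the cost of unknown weights for least squares or logistic losses.

\appendix
\section{Proof of Lemma~\ref{lem:columns}}\label{app}

\begin{proof}
We index the pieces by $j$ and write $a_j$ and $\varphi_j$ for the data of their columns. Fix a query $x_k=(t_k,z_k)$. The $\zeta$-part of the optimality condition for $w_k$ reads
\begin{equation}\label{kkt}
z_k-\zeta_k=y+\nu\zeta_k,\qquad y=\sum_{j\text{ active}}\theta_j\sigma_jv_j .
\end{equation}
Here the $\theta_j$ are nonnegative with sum $1$, and $\sigma_j\in\partial\varphi_j(v_j^\top\zeta_k)\subseteq[a_j,2]$. Also $\nu\ge0$, and $\nu=0$ unless $\|\zeta_k\|=B$. In particular $\|y\|\le2$.

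\emph{Part (c).} This part holds for all directions. By orthonormality and the Cauchy--Schwarz inequality,
\[
\|y\|^2=\sum_{j\text{ active}}\theta_j^2\sigma_j^2\;\ge\;\Big(\sum_{j\text{ active}}\sigma_j^{-2}\Big)^{-1}.
\]
An active piece $j$ in a column with $V_c(\tau_k)<\Lambda_k$ has $\varphi_j(v_j^\top\zeta_k)>3a_j^2$. Then $v_j^\top\zeta_k>a_j$ and $\sigma_j\ge1$, so such pieces contribute at most $P$ to the last sum. Every other column contributes at most $N_c/a_c^2$. Thus $\|y\|$ is at least the first term in~(c).

Since $\varphi_j$ is convex and $\varphi_j(0)=0$, an active piece satisfies $\sigma_jv_j^\top\zeta_k\ge\varphi_j(v_j^\top\zeta_k)\ge-D_k$. Hence $y^\top\zeta_k\ge-D_k$ and
\[
\|y+\nu\zeta_k\|^2\;\ge\;\|y\|^2-2\nu D_k+\nu^2B^2\;\ge\;\|y\|^2-D_k^2/B^2 .
\]
It follows that $\|z_k-\zeta_k\|\ge\|y\|-D_k/B$, and (O1) gives~(c).

\emph{Hidden directions are nearly orthogonal to the queries.} Let $\gamma=\min_ca_c/(2B+4)$. We claim that, with probability at least $0.99$,
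\begin{equation}\label{orth}
|v_j^\top z_k|\le\gamma\|z_k\|\qquad\text{for all $k\le T$ and all pieces $j$ hidden at query $k$.}
\end{equation}
Call a \emph{history} a sequence $\emptyset=U_0\subsetneq U_1\subseteq\cdots\subseteq U_T$ of sets of pieces. There are at most $(T+1)^P$ histories. For a fixed history, simulate the algorithm by answering its $k$-th query as if $\Gamma^0$ had only the pieces in $U_k$. The $k$-th simulated query is then a function of the directions indexed by $U_{k-1}$. Conditionally on these, each other $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-P$. By the bound on spherical caps~\cite[Lemma~2.2]{Ball}, it violates the inequality in~\eqref{orth} for that query with probability at most $2e^{-(d-P)\gamma^2/2}$. The probability of a violation for some history, query, and piece is at most
\[
2TP(T+1)^Pe^{-(d-P)\gamma^2/2},
\]
which is below $0.01$ for $d$ as in the statement.

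In the true run, let $U_k$ be the set of pieces that are active at one of the first $k$ queries. Deleting pieces that are not active at query $k$ leaves $\Gamma^0$ unchanged near $w_k$. By convexity it changes neither the proximal point nor the answer. The true run therefore equals the simulation for its own history, and the claim follows.

\emph{Parts (a) and (b).} Assume~\eqref{orth}, and let $j$ be hidden at query $k$. By~\eqref{kkt},
\[
v_j^\top\zeta_k=\frac{v_j^\top z_k-\theta_j\sigma_j}{1+\nu},\qquad \|z_k\|\le(1+\nu)(B+2),
\]
where $\theta_j\sigma_j$ is read as $0$ if $j$ is not active. Hence $|v_j^\top z_k|/(1+\nu)\le a_j/2$. This first gives $v_j^\top\zeta_k\le a_j/2$. At such a point $\varphi_j$ has slope $a_j$, which in turn gives $v_j^\top\zeta_k\ge-3a_j/2$. A hidden piece $(c,l)$ therefore satisfies
\[
V_c(\tau_k)-\big(3l+\tfrac32\big)a_c^2\;\le\;\pi_{c,l}(w_k)\;\le\;V_c(\tau_k)-\big(3l-\tfrac12\big)a_c^2 .
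\]
The lower bound and $l\le N_c$ give~(a). These ranges are disjoint for distinct $l$, and they all lie below $V_c(\tau_k)$. This gives~(b).
\end{proof}

\end{document}
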